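# Predictive information, one sample at a time

Claude

*Autonomous unpublished manuscript*

---

We give a short proof of the central result of Bialek, Nemenman and Tishby (2001), that the predictive information in $N$ samples from a $K$-parameter model is $(K/2)\ln N+O(1)$. For an identifiable family the same proof gives the exact constant term. We assume conditionally independent samples from a smooth family with nonsingular Fisher matrix, and a prior of finite entropy that has compact support or meets a tail condition. The method is to compare a single sample with a single Gaussian measurement and then exchange the samples one by one, so the fluctuations of the likelihood never have to be estimated. It also gives the exact coefficient of $\sqrt N$ when the log-density is a Brownian motion. Under an explicit condition relating Hellinger and Kullback–Leibler distances, and given the scaling of the density of models, we obtain the logarithmic and power laws for general classes of processes. For these we shorten the proof of an inequality of Haussler and Opper.

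---

## 1 Introduction

Bialek, Nemenman and Tishby (2001), hereafter BNT, classify time series by how fast the information between past and future grows with the length of the past. Their main quantitative result is that *for a model with finitely many parameters the growth is logarithmic, with coefficient half the dimension*. They extend it to effective dimensions and to dependent samples, and they find power laws for nonparametric models.

Their derivation evaluates an integral over models in the annealed approximation, and then bounds the neglected fluctuations by Vapnik–Chervonenkis theory. The rigorous treatment of Clarke and Barron (1990, 1994) also analyzes the likelihood of all $N$ samples. The shortest route we know, that of Haussler and Opper (1997), avoids this analysis but cannot reach the constant term.

Our point is that *the whole expansion follows from a statement about one sample*. On a small region of parameter space, one sample is worth almost exactly one Gaussian measurement, whatever the prior. Posteriors are among the priors allowed, so the comparison remains true when other data have been seen. The chain rule then turns $N$ samples into $N$ Gaussian measurements, for which the answer is explicit.

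The main proof ends with Theorem 1 in Section 4.2. Sections 4.3–4.5 prove the extensions. BNT state their hypotheses informally, and we give precise versions where they are needed. We do not treat their argument for the uniqueness of predictive information as a measure of complexity, which is a discussion of postulates.

## 2 A simple observation

Let $x$ and $y$ be two kinds of noisy observation of a parameter $\alpha$ in a set $B$. Write $I_\pi$ for mutual information under a prior $\pi$. Write $x^N$ and $y^N$ for $N$ repetitions, all independent given $\alpha$. The following fact is classical in the comparison of channels (Körner and Marton 1977, Csiszár and Körner 1981).

**Lemma 1.** *If $I_\pi(\alpha;x)\le I_\pi(\alpha;y)$ for every prior $\pi$ on $B$, then $I_\pi(\alpha;x^N)\le I_\pi(\alpha;y^N)$ for every such prior and every $N$.*

*Proof.* Take a list of $N$ observations of either kind, single out one $x$, and call the others $u$. The list carries information
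$$I_\pi(\alpha;u)+\big\langle I_{\pi(\cdot|u)}(\alpha;x)\big\rangle ,$$
where brackets denote an average. The posterior $\pi(\cdot|u)$ is a prior on $B$, so replacing this $x$ by a $y$ cannot lower the total. Do this $N$ times. ∎

## 3 Basic quantities

We use natural logarithms and standard Borel spaces. Discrete entropy is $H$, differential entropy is $h$, and Kullback–Leibler divergence is $D$. Besides the chain rule and data processing, we use three textbook facts (Polyanskiy and Wu 2025). Divergence is lower semicontinuous under weak convergence. The information in an infinite sequence is the limit of the information in its initial segments. Finally, if $x$ has law $Q_\alpha$ given $\alpha$, then for any law $R$,
$$I(\alpha;x)+D\big(\langle Q_\alpha\rangle\,\|\,R\big)=\big\langle D(Q_\alpha\|R)\big\rangle .\tag{1}$$

A parameter $\alpha$ is drawn once from a prior $\mathcal P$ and generates a stream $x_1,x_2,\dots$. Put
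$$I_{\rm pred}(N)=I(x^N;x_{N+1},x_{N+2},\dots),\qquad I(N)=I(\alpha;x^N).$$
Except in Sections 4.3 and 4.4, the samples are independent given $\alpha$, with density $Q_\alpha(x)$. In that case
$$I_{\rm pred}(N)=I(N).$$
Indeed, data processing gives "$\le$". The reverse holds because the infinite future determines $Q_\alpha$, and the past depends on $\alpha$ only through $Q_\alpha$.

The information in one sample is controlled by Taylor's formula,
$$u\ln(u/v)-u+v=\frac{(u-v)^2}{2\xi},\qquad \xi\text{ between }u\text{ and }v.\tag{2}$$
Take $u=Q_\alpha(x)$ and $v=\langle Q_\alpha(x)\rangle$, integrate over $x$, and average over a prior $\pi$. If $Q^-\le Q_\alpha\le Q^+$ for all the parameters concerned, we get
$$\frac14\Big\langle\int\frac{(Q_\alpha-Q_{\alpha'})^2}{Q^+}\,dx\Big\rangle\le I_\pi(\alpha;x_1)\le\frac14\Big\langle\int\frac{(Q_\alpha-Q_{\alpha'})^2}{Q^-}\,dx\Big\rangle .\tag{3}$$
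Here $\alpha,\alpha'$ are independent draws from $\pi$, and $0/0=0$.

## 4 Learning by comparison

### 4.1 The Gaussian case

Let $\beta$ be a random vector in a separable Hilbert space, with variance $V=\langle|\beta-\langle\beta\rangle|^2\rangle$. Let $z$ have independent standard normal coordinates, and set
$$G(t)=I(\beta;\sqrt t\,\beta+z).$$
The sum of repeated measurements is a sufficient statistic, so $N$ measurements of strength $t$ carry information $G(Nt)$. We need the familiar limits of weak and strong signals.

**Lemma 2.** *(a) If $t|\beta-\langle\beta\rangle|^2\le1$ always, then $tV/2-(tV)^2\le G(t)\le tV/2$.*

*(b) If $\beta$ is bounded and has a density in $\mathbb R^K$, then $G(t)-\frac K2\ln\frac t{2\pi e}$ decreases to $h(\beta)$ as $t\to\infty$.*

*Proof.* (a) Center $\beta$. By Eq. (1), $tV/2-G(t)$ is the divergence of the measurement from pure noise. This is nonnegative and at most the $\chi^2$ divergence, which is $\langle e^{t\beta\cdot\beta'}\rangle-1$ for an independent copy $\beta'$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the latter is at most $(tV)^2$.

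(b) The difference equals $h(U)$, where $U=\beta+z/\sqrt t$. Adding independent noise raises entropy, so $h(U)$ decreases with $t$ and is at least $h(\beta)$. Also $h(U)=\frac K2\ln2\pi+\frac12\langle|U|^2\rangle-D(U\|z)$, so lower semicontinuity gives $\limsup h(U)\le h(\beta)$. ∎

Fix $0<\epsilon\le1/20$. Call a set $B$ of parameters an *$\epsilon$-cell*, with coordinate $\beta=\beta(\alpha)$, if $|\beta(\alpha)-\beta(\alpha')|^2\le\epsilon$ on $B$ and
$$(1-\epsilon)\frac{V_\pi}2\le I_\pi(\alpha;x_1)\le(1+\epsilon)\frac{V_\pi}2\quad\text{for every prior }\pi\text{ on }B.\tag{4}$$
On a cell $V_\pi\le\epsilon$, so Lemma 2(a) gives $G_\pi(1-\epsilon)\le I_\pi(\alpha;x_1)\le G_\pi(1+5\epsilon)$. Lemma 1 then gives, for every $N$,
$$G_\pi\big((1-\epsilon)N\big)\le I_\pi(\alpha;x^N)\le G_\pi\big((1+5\epsilon)N\big).\tag{5}$$

### 4.2 Distributions with finitely many parameters

Let $\alpha$ range over an open set $\Omega\subset\mathbb R^K$. Call the family *regular* if $Q_\alpha(x)$ is continuously differentiable in $\alpha$ for each $x$, the Fisher matrix
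$$\mathcal F(a)=\int_{Q_a>0}\frac{\nabla Q_a\,\nabla Q_a^{\sf T}}{Q_a}\,dx$$
is finite and positive definite, and at each $a\in\Omega$
$$D(Q_\alpha\|Q_{\alpha'})=\big(\tfrac12+o(1)\big)\,|\alpha-\alpha'|_a^2\qquad\text{as }\alpha,\alpha'\to a.\tag{6}$$
Here $|v|_a^2=v^{\sf T}\mathcal F(a)v$. Equation (6) is the quadratic approximation used by BNT. Letting $\alpha'\to\alpha$ in it shows that $\mathcal F$ is continuous.

Call a ball about $a$ *$\epsilon$-good* if it is an $\epsilon$-cell with coordinate $\beta=\mathcal F(a)^{1/2}(\alpha-a)$, and $\ln\det\mathcal F$ varies on it by at most $\epsilon$.

**Lemma 3.** *In a regular family, every sufficiently small ball about $a$ is $\epsilon$-good.*

*Proof.* Only Eq. (4) needs checking. By Eq. (1), $I_\pi\le\langle D(Q_\alpha\|Q_{\langle\alpha\rangle})\rangle$, and Eq. (6) gives the upper bound.

For the lower bound, let $Q^+$ be the supremum of $Q_\alpha$ over the ball. By Eq. (3) it suffices that
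$$\int\frac{(Q_\alpha-Q_{\alpha'})^2}{|\alpha-\alpha'|_a^2\;Q^+}\,dx\ge1-\epsilon$$
for all distinct $\alpha,\alpha'$ in the ball. Suppose this fails for a sequence of pairs in balls shrinking to $a$. Along a subsequence, $(\alpha-\alpha')/|\alpha-\alpha'|_a$ tends to some $v$ with $|v|_a=1$. The integrand then tends to $(v\cdot\nabla Q_a)^2/Q_a$ wherever $Q_a>0$. This limit integrates to $1$, contradicting Fatou's lemma. ∎

A compact support in $\Omega$ can therefore be divided into finitely many pieces, each inside a good ball. For other priors we ask only for the following *tail condition*: $\ln\det\mathcal F$ is integrable, and for each $\epsilon$ there is a countable partition of this kind with finite entropy.

**Theorem 1.** *Let the family be regular, and let the prior have a density with finite entropy $h(\alpha)$. Suppose that the prior has compact support in $\Omega$, or more generally meets the tail condition. Then*
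$$I_{\rm pred}(N)=\frac K2\ln N+O(1).$$
*If distinct parameters give distinct distributions, then*
$$I_{\rm pred}(N)=\frac K2\ln\frac N{2\pi e}+h(\alpha)+\frac12\langle\ln\det\mathcal F(\alpha)\rangle+o(1).\tag{7}$$

*Proof.* Let $J$ label the piece containing $\alpha$. Let $p_j$ be the probability of piece $j$, and $a_j$ the center of its ball. A subscript $j$ on $I$ or $G$ means that the prior is conditioned on that piece. The chain rule gives
$$I(N)=H(J)-H(J|x^N)+\sum_jp_j\,I_j(\alpha;x^N).\tag{8}$$
Since $G_j(1)\le\epsilon$, Lemma 2(b) and monotone convergence give
$$\sum_jp_jG_j(t)-\frac K2\ln\frac t{2\pi e}\;\longrightarrow\;h(\beta|J)=h(\alpha)-H(J)+\frac12\langle\ln\det\mathcal F(a_J)\rangle .$$
Now insert Eq. (5) into Eq. (8). The terms $H(J)$ cancel, leaving
$$I(N)=\frac K2\ln\frac N{2\pi e}+h(\alpha)+\frac12\langle\ln\det\mathcal F(\alpha)\rangle-H(J|x^N)+\theta_N,$$
with $\limsup|\theta_N|\le3K\epsilon$. The first claim follows from $0\le H(J|x^N)\le H(J)$. If the parameterization is one-to-one, the infinite stream determines $J$, so $H(J|x^N)\to0$. Since $\epsilon$ is arbitrary, Eq. (7) follows. ∎

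This completes the main proof. As an illustration, take the test case of BNT, in which we observe pairs $(x,y)$ with $y=\sum_\mu\alpha_\mu\phi_\mu(x)$ plus Gaussian noise of variance $\sigma^2$. The family is regular whenever $\mathcal F_{\mu\nu}=\langle\phi_\mu\phi_\nu\rangle/\sigma^2$ is finite and nonsingular. A translation of $\alpha$ can be undone by a shift of $y$, so translates of a good ball are good. A cubic grid thus verifies the tail condition for any prior with $\langle\ln(1+|\alpha|)\rangle<\infty$.

### 4.3 Processes and effective dimensions

We now allow any parameter space and any dependence among the samples. Let $p_\alpha$ be the density of $x^N$, let $p=\langle p_\alpha\rangle$, and put
$$D_N(\alpha,\alpha')=D(p_\alpha\|p_{\alpha'}),\qquad A_N(\alpha,\alpha')=\int\sqrt{p_\alpha p_{\alpha'}}\,dx^N.$$
The following bounds are due to Haussler and Opper (1997). Drawing a second parameter from the posterior reduces the proof of the lower one to a single step.

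**Lemma 4.** *Let $W(\alpha)=\int A_N\,\mathcal P(d\alpha')$ and $Y(\alpha)=\int e^{-D_N}\mathcal P(d\alpha')$. Then*
$$-\langle\ln W\rangle\le I(N)\le-\langle\ln Y\rangle .$$

*Proof.* For the lower bound we may assume $I(N)<\infty$. With respect to $\mathcal P(d\alpha)\mathcal P(d\alpha')dx^N$, both $w=p_\alpha p_{\alpha'}/p$ and $v=\sqrt{p_\alpha p_{\alpha'}}/W(\alpha)$ are probability densities. Under $w$, each of $(\alpha,x^N)$ and $(\alpha',x^N)$ has the true joint law. Hence
$$0\le D(w\|v)=\Big\langle\frac12\ln\frac{p_\alpha}p+\frac12\ln\frac{p_{\alpha'}}p+\ln W(\alpha)\Big\rangle_w=I(N)+\langle\ln W\rangle .$$

For the upper bound, fix $\alpha$ with $Y>0$ and put $\gamma(d\alpha')=e^{-D_N}\mathcal P(d\alpha')/Y$. Jensen's inequality gives
$$\ln\frac p{p_\alpha}\ge\ln Y+\int\Big(D_N+\ln\frac{p_{\alpha'}}{p_\alpha}\Big)\gamma(d\alpha').$$
The last term has mean zero under $p_\alpha$. ∎

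BNT work with the divergence per sample, $\mathcal D(\alpha,\alpha')$, and the density $\rho$ of models at a given divergence from the target. Write $M_\alpha(r)=\mathcal P\{\alpha':\mathcal D(\alpha,\alpha')\le r\}$ for the integral of $\rho$. Their partition function and annealed entropy are
$$Z_\alpha(t)=\int e^{-t\mathcal D}\,\mathcal P(d\alpha')=\int_0^\infty e^{-u}M_\alpha(u/t)\,du,\qquad S_1^{(a)}(t)=-\langle\ln Z_\alpha(t)\rangle .$$

For processes, BNT assume $D_N=N\mathcal D+o(N)$, with an informal proviso that fluctuations are controlled. The pairs that matter have $\mathcal D\sim1/N$, so we use a uniform hypothesis in place of these two. We assume that, for some constants $c_1,c_2>0$ and all $N,\alpha,\alpha'$,
$$D_N\le c_2(N\mathcal D+1),\qquad A_N\le c_2\,e^{-c_1N\min(\mathcal D,1)}.\tag{9}$$

For independent samples this holds when $|\ln(Q_\alpha/Q_{\alpha'})|\le\Lambda$, the bounded-range form of the assumption in Section 4.4 of BNT. Indeed $A_N=A_1^N$, and by Eq. (2)
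$$1-A_1\ge\int\frac{(Q_\alpha-Q_{\alpha'})^2}{8\max(Q_\alpha,Q_{\alpha'})}\,dx\ge\frac{e^{-\Lambda}}4\,\mathcal D .$$
It also holds for stationary finite Markov chains whose transition probabilities are all at least $\delta>0$. There $D_N\le N\mathcal D+\ln(1/\delta)$, and the same estimate shows that every two steps multiply $A_N$ by at most $1-\delta^2\mathcal D/4$.

Under Eq. (9), Lemma 4 gives
$$-\big\langle\ln[Z_\alpha(c_1N)+e^{-c_1N}]\big\rangle-\ln c_2\le I(N)\le S_1^{(a)}(c_2N)+c_2.\tag{10}$$
The scaling $\rho(r)\propto r^{(d-2)/2}$, by which BNT define the effective dimension $d$, now gives the logarithmic law.

**Theorem 2.** *Assume Eq. (9). Suppose that $|\ln M_\alpha(r)-\frac12d(\alpha)\ln r|\le b(\alpha)$ for $0<r\le1$, where $d\ge0$ is bounded and $\langle b\rangle<\infty$. Then $I(N)$ and $S_1^{(a)}(N)$ both equal $\frac12\langle d\rangle\ln N+O(1)$. In particular the fluctuation term $I-S_1^{(a)}$ is bounded.*

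*Proof.* The bound $M_\alpha(r)\le e^br^{d/2}$ holds for all $r>0$. So for $t\ge1$,
$$e^{-1-b}\,t^{-d/2}\le e^{-1}M_\alpha(1/t)\le Z_\alpha(t)\le e^b\,\Gamma(1+d/2)\,t^{-d/2}.$$
Adding $e^{-t}$ changes only the constant on the right. Take logarithms, average, and use Eq. (10). ∎

For example, $d=K$ if the prior density is bounded above and below on a box in $\mathbb R^K$ and $\mathcal D$ is comparable to $|\alpha-\alpha'|^2$.

To return to prediction, suppose that the process is stationary given $\alpha$, with finite block entropies and finite entropy rate. Write the entropy of $x^N$ conditional on $\alpha$ as $N\mathcal S_0+\mathcal S_0^*(N)$, with $\mathcal S_0^*=o(N)$. The full entropy is $S(N)=N\mathcal S_0+\mathcal S_0^*(N)+I(N)$. Its increments decrease by stationarity, and their limit is $\mathcal S_0$ when $I(N)=o(N)$. Then
$$I_{\rm pred}(N)=\lim_{N'\to\infty}[S(N)+S(N')-S(N+N')]=I(N)+\mathcal S_0^*(N).\tag{11}$$
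Under the condition $\mathcal S_0^*=O(1)$ of BNT, Theorem 2 thus applies to $I_{\rm pred}$. If instead $\mathcal S_0^*=\frac12K^*\ln N+O(1)$, the coefficient becomes $\frac12(\langle d\rangle+K^*)$, as they assert.

### 4.4 Infinitely many parameters: the general law

BNT next consider an essential singularity, $\rho(r)\propto\exp(-B/r^\mu)$ with $\mu>0$. Put $\nu=\mu/(\mu+1)$ and
$$C=\min_{s>0}\,(s+Bs^{-\mu})=B^{1-\nu}\big(\mu^{-\nu}+\mu^{1-\nu}\big).$$

**Theorem 3.** *Suppose that $-r^\mu\ln M_\alpha(r)$ tends to $B(\alpha)>0$ as $r\to0$, and is at most $b(\alpha)$ for $r\le1$, with $\langle b\rangle<\infty$. Then $S_1^{(a)}(N)\sim\langle C\rangle N^\nu$. Under Eq. (9), $I(N)$ lies between two positive multiples of $N^\nu$ for large $N$.*

*Proof.* Fix $\alpha$ and measure divergences in units of $t^{\nu-1}$. For each $s>0$,
$$Z_\alpha(t)\ge e^{-st^\nu}M_\alpha(st^{\nu-1})=\exp\{-t^\nu[s+Bs^{-\mu}+o(1)]\}.$$
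Conversely, the models with divergence between $s-\eta$ and $s$ contribute at most $\exp\{-t^\nu[C-\eta+o(1)]\}$. Finitely many such shells cover $[0,C]$, and the remaining models contribute at most $e^{-Ct^\nu}$. Since $\eta>0$ is arbitrary, $-t^{-\nu}\ln Z_\alpha(t)\to C$. Adding $e^{-t}$ to $Z_\alpha$ does not change this limit.

The choice $s=1$ gives $0\le-t^{-\nu}\ln Z_\alpha(t)\le1+b$ for $t\ge1$. Dominated convergence and Eq. (10) finish the proof. ∎

Equation (11) transfers this growth to $I_{\rm pred}$ when $\mathcal S_0^*=O(1)$. As in BNT, the coefficient $\langle C\rangle$ belongs to the annealed entropy, and the true coefficient can differ. For a Gaussian prior with variances $k^{-2}$ observed in white noise, direct integration gives $I=\frac12\sum_k\ln(1+N/k^2)$ and $S_1^{(a)}=I+N\,dI/dN\sim\frac32I$.

### 4.5 Infinitely many parameters: a Brownian example

The example of BNT is a random density on $[0,L]$,
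$$Q_\phi(x)=e^{-\phi(x)}\Big/\int_0^Le^{-\phi},$$
with prior weight $\exp[-\frac l2\int(\partial_x\phi)^2]$. Additive constants in $\phi$ do not matter, so $\phi$ is a Brownian motion from zero with variance $1/l$ per unit length. BNT derive the following formula by saddle point methods, neglecting fluctuations. The comparison in Eq. (5) proves it for the predictive information itself.

**Theorem 4.** *For independent samples from $Q_\phi$,*
$$I_{\rm pred}(N)\sim\frac12\sqrt{\frac Nl}\;\Big\langle\int_0^L\sqrt{Q_\phi(x)}\,dx\Big\rangle .$$

*Proof.* We construct cells, solve the Gaussian problem for the unconditioned prior, and then check that conditioning on a cell costs little.

*Cells.* Fix $0<\delta\le1/260$. Let $m$ be the least integer such that $\phi$ oscillates by at most $\delta$ on each of $m$ equal subintervals. By the reflection principle, $m$ has an exponential tail. Let $\psi$ be the step function whose values are those of $\phi$ at the left endpoints, rounded down to multiples of $\delta$. Successive values differ by $0$ or $\pm\delta$, so the label $J=(m,\psi)$ has
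$$H(J)\le H(m)+\langle m\rangle\ln3<\infty .$$

Fix a value $j$ of the label and put $q=Q_\psi$. Write $e^{\pm c}$ for a factor between $e^{-c}$ and $e^c$. On this piece $|\phi-\psi|\le2\delta$, so $Q_\phi=e^{\pm4\delta}q$. Take the coordinate $\beta=\phi-\int q\phi$ in $L^2(q\,dx)$.

For two paths in the piece, let $u=\ln(Q_\phi/Q_{\phi'})$, which is $\phi'-\phi$ plus a constant. Then $Q_\phi-Q_{\phi'}=\xi u$ with $\xi=e^{\pm4\delta}q$. Since $\int\xi u=0$,
$$\int\xi u^2=\min_c\int\xi(u-c)^2=e^{\pm4\delta}|\beta-\beta'|^2 .$$
Equation (3) now gives $I_\pi(\phi;x_1)=e^{\pm12\delta}V_\pi/2$. Also $|\beta-\beta'|\le4\delta$, so the piece is a $13\delta$-cell.

*The Gaussian problem.* Keep $q$ fixed and let $\phi$ follow the unconditioned prior. Then $\beta$ is Gaussian. If $\lambda_k$ are its covariance eigenvalues, the measurement $y=\sqrt t\beta+z$ carries information $g_j(t)=\frac12\sum_k\ln(1+t\lambda_k)$.

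The path $\phi$ is the sum of $m$ independent Brownian bridges and an independent polygon. The polygon has covariance of rank $m$, and subtracting $\int q\phi$ projects out one dimension. All eigenvalues involved are at most $L/l$. By eigenvalue interlacing, keeping only the bridges changes $g_j$ by $O(m\ln t)$ for $t\ge2$, with a constant depending only on $L/l$.

The bridge on the subinterval where $q=q_i$ has eigenvalues $q_i(L/m)^2/(l\pi^2k^2)$. By Euler's product it contributes $\frac12\ln(\sinh s_i/s_i)$, where $s_i=(L/m)\sqrt{tq_i/l}$. Since $s-\ln(1+2s)\le\ln(\sinh s/s)\le s$,
$$g_j(t)=\frac12\sqrt{\frac tl}\int_0^L\sqrt q\,dx+O(m\ln t).\tag{12}$$

*Conditioning.* Let $\zeta_k$ be the standardized eigencoordinates of $\beta$, and let $w_k=t\lambda_k/(1+t\lambda_k)$. The formula for the divergence of two Gaussians reads
$$D(P_{y|\phi}\|P_y)=g_j+R,\qquad R=\frac12\sum_kw_k(\zeta_k^2-1).$$
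By Eq. (1),
$$G_j=g_j+\langle R\rangle_j-D(P_{y|j}\|P_y).$$
The last divergence lies in $[0,\ln(1/p_j)]$, because $P_{y|j}\le P_y/p_j$. For $|s|\le\frac12$ we have $\ln\langle e^{sR}\rangle\le\frac12s^2\sum w_k^2\le s^2g_j$, and so
$$s\langle R\rangle_j\le\ln\langle e^{sR}\rangle_j\le s^2g_j+\ln(1/p_j).$$
Taking $s=\pm\delta$ gives $|G_j-g_j|\le\delta g_j+(1+1/\delta)\ln(1/p_j)$.

Now average over $j$. Both $\langle m\rangle$ and $H(J)$ are finite, so Eqs. (5), (8) and (12) give
$$I(N)=\big(1+O(\delta)\big)\,\frac12\sqrt{\frac Nl}\Big\langle\int_0^L\sqrt{Q_\phi}\,dx\Big\rangle+O_\delta(\ln N).$$
Let $N\to\infty$ and then $\delta\to0$. ∎

## 5 Relation to earlier proofs

The expansion in Eq. (7) is not new. Versions of it go back to Ibragimov and Hasminskii (1972), Efroimovich (1979), and Clarke and Barron (1990, 1994). Its leading term is the model complexity of Rissanen (1984). Clarke and Barron expand the likelihood, control its empirical derivatives, show that distant parameters contribute little, and bound the contribution of exceptional samples. Another route takes the upper bound from Efroimovich's inequality, a consequence of the logarithmic Sobolev inequality (Aras et al. 2019), and the lower bound from an efficient estimator (Brunel and Nadal 1998).

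The proof of Theorem 1 needs none of these steps. Both bounds come from the same exchange, the smoothness of the family is used only for one sample, and the prior need not be continuous or positive. No Vapnik–Chervonenkis dimension appears, and the logarithmic term does not even need identifiability.

The ingredients have their own history. Lemma 1 says that the "more capable" order on channels is preserved by products, and its proof is in the style of Lindeberg (1922). Lemma 3 is a uniform version of the weak-signal expansion of Prelov and van der Meulen (1993). Lemma 2(b) is found in Linder and Zamir (1994). Local Gaussian approximation of experiments is due to Le Cam (1986), and replacement by Gaussians is used for high-dimensional problems by Korada and Montanari (2011) and Krzakala, Xu and Zdeborová (2016). What we have not seen before is the combination of Lemmas 1 and 3 to obtain Eq. (7), or a proof of Theorem 4.

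For Theorems 2 and 3 the gain in simplicity is smaller, since the strategy and the inequalities are those of Haussler and Opper (1997). Their lower bound introduces an intermediate quantity and applies Jensen's inequality twice; see also Kolchinsky and Tracey (2017). Ours is the nonnegativity of one divergence. It uses the symmetry between the true parameter and a posterior sample, known in physics as the Nishimori identity. The logarithmic law for dependent samples is also treated, under other hypotheses, by Morawski, Després and Rehm (2025).

## 6 Discussion

The proof explains why the form of the model matters so little. Once the parameter is confined to a small cell, a sample is worth half the current posterior variance in the Fisher metric, up to a factor close to one, and so is a Gaussian measurement. Everything global enters through the bounded term $H(J|x^N)$. This term can remain large for a long time when there are many cells, which leaves room for the slow approach to the asymptote that BNT emphasize.

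The method concerns averages over the prior, which is how predictive information is defined. It does not give the expansion at a fixed true parameter, which Clarke and Barron also obtain.
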